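# Sharp Lower Bounds on the Singularities of Second-Order Geometric Flat Outputs with Compact Shape Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *geometric flat output* lets one plan the motion of a mechanical system in its symmetry group and recover the shape afterward. For a quadrotor, this recovery breaks down in free fall. We determine how small such a breakdown can be made when the shape space is a closed manifold and the output is global and of second order. With $k$ unactuated degrees of freedom and $m>k$ inputs, the singular accelerations form a nonempty set of codimension at most $k+\delta$. Here $\delta$ is the largest of $1,2,4,8$ that divides $k$ and is at most $m-k$, with $8$ allowed only when $k=8$. The bound holds for every group, potential, and velocity, and systems built from the Hopf fibrations attain it for every $k$ and $m$. It also applies to the points where any rule for choosing the shape is undefined or discontinuous, even if the rule may make a sufficiently small relative error. Codimension $k$ is achievable on every closed connected shape space, but exceeding $k$ forces the mod 2 cohomology of a sphere or a projective space.

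## I. Introduction

*Differential flatness* reduces motion planning to drawing a curve in an output space [2]. The reduction fails at *singularities*, where the configuration is no longer a smooth function of the output and its derivatives. Their codimension matters: a curve can be perturbed off a set of codimension two, and a family of curves needs one more codimension for each parameter.

Building on Rathinam and Murray [3] and Sato and Iwai [4], Welde, Kvalheim, and Kumar [1] obtained flat outputs from sections of a principal bundle that are orthogonal to a certain distribution. These *geometric flat outputs* are often globally defined, and they can be sought numerically [5]. They are of *second order*, meaning that the shape is recovered from the position, velocity, and acceleration of the output. The theorem of [1] guarantees this recovery only at generic points, and says nothing more about the size of the singular set. Kaminski, Lévine, and Ollivier [6], [7] study which singularities of a given system can be removed by changing the flat output. We instead allow the system itself to change:

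> *How small can the singular set of a second-order geometric flat output be, if the designer may choose the group, the inertia, the potential, and the actuators?*

We answer this for closed shape spaces and global outputs. When the group is Abelian and the potential force is invariant, we also cover atlases of local outputs, such as that of the quadrotor. Let $k$ be the degree of underactuation and $m>k$ the number of inputs.

1. The largest possible codimension is given by Table I (Theorems 1 and 3). However many actuators are added, it never exceeds $k+4$ unless $k=8$.
2. Selecting one branch of solutions does not beat this bound. Neither does accepting a sufficiently small relative error in the dynamics (Theorem 1).
3. Every closed connected shape space admits codimension at least $k$. Only mod 2 cohomology spheres and projective spaces can admit more (Theorems 2 and 3).

**Table I.** For given $k$ and $m$, the last applicable row is optimal.

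| Underactuation $k$ | Inputs | Shape space | Codimension of singular set |
|---|---|---|---|
| any | $m\ge k+1$ | $\mathbb{RP}^k$ or $\mathbb S^k$ | $k+1$ |
| even | $m\ge k+2$ | $\mathbb{CP}^{k/2}$ | $k+2$ |
| multiple of $4$ | $m\ge k+4$ | $\mathbb{HP}^{k/4}$ | $k+4$ |
| $8$ | $m\ge 16$ | $\mathbb S^8$ | $16$ |

The closest precedent is topological. Each shape determines an affine plane of feasible accelerations. If all these planes pass through one point and partition its complement, they cut out a fibration of a sphere by great spheres, and the dimensions of such fibrations are classical [8], [9]. Fibrations of Euclidean space by skew affine planes were studied in [10]. Our planes need not share a point or form a fibration, and they may overlap along sets of positive dimension. The new step is to slice the family by a large sphere of intermediate dimension. We are not aware of an earlier bound of this kind for flat outputs.

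Section II collects the topology we need, and Section III describes the dynamics. Section IV proves the lower bounds and then constructs the systems that attain them.

## II. Topological Background

Cohomology has coefficients in $\mathbb F_2$ unless stated otherwise. We use the standard properties of Stiefel–Whitney classes $w_i$ [14] and two deeper facts.

**Fact 1** (Adams [8]). If a finite complex has cohomology ring $\mathbb F_2[u]/(u^{l+1})$ with $l\ge2$, then $\deg u\in\{1,2,4,8\}$.

**Fact 2** ([11], [12]). For a finite complex $T$, let $K(T)$ be its complex K-theory tensored with the 2-local integers $\mathbb Z_{(2)}$, filtered by skeleta.

1. If $H^*(T;\mathbb Z_{(2)})$ vanishes in odd degrees, it is naturally the associated graded ring of $K(T)$.
2. The Adams operations $\psi^j$ are natural, commuting ring homomorphisms, and $\psi^j$ acts as $j^i$ on the graded piece of degree $2i$.
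3. The reduced group $\widetilde K(\mathbb{RP}^{18})$ is cyclic of order $2^9$. On it, $\psi^2=0$ and $\psi^3=\mathrm{id}$.

The following calculation adapts the method of Adams and Atiyah [13].

**Proposition 1.** *Let $T$ be a finite complex with $H^*(T)=\mathbb F_2[\alpha]/(\alpha^{l+1})$, where $\deg\alpha=8$ and $l\ge2$. Then every map $h:\mathbb{RP}^{18}\to T$ has $h^*\alpha=0$.*

*Proof.* Since $H^*(T)$ vanishes in odd degrees, $H^*(T;\mathbb Z_{(2)})$ is torsion free, and it is generated as a ring by a lift of $\alpha$. Hence $K(T)=\mathbb Z_{(2)}[\zeta]/(\zeta^{l+1})$, where $\zeta$ has filtration $8$ and represents that lift. Modulo $\zeta^3$, write
$$\psi^2\zeta=16\zeta+\nu\zeta^2,\qquad \psi^3\zeta=81\zeta+\mu\zeta^2 .$$
The coefficient of $\zeta^2$ in $\psi^2\psi^3\zeta=\psi^3\psi^2\zeta$ gives $81\nu+256\mu=16\mu+6561\nu$, so $\mu=27\nu$.

Suppose $h^*\alpha\neq0$, and put $z=h^*\zeta$. Then $z$ has filtration exactly $8$. The graded pieces of the cyclic group $\widetilde K(\mathbb{RP}^{18})$ have order two in degrees $2,4,\dots,18$, so $z$ has order $64$. Also $z^3=0$, because its filtration exceeds $18$. Fact 2 now gives
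$$16z+\nu z^2=0,\qquad 80z+27\nu z^2=0 .$$
Thus $352z=0$. Since $352=32\cdot11$, this contradicts the order of $z$. ∎

## III. Mechanical Systems and Their Singularities

We work in the setting of [1], with all mechanical data smooth.

**Definition 1.** A *system* consists of a principal $G$-bundle $Q\to S$, an invariant kinetic energy metric $\langle\cdot,\cdot\rangle$, a potential $P:Q\to\mathbb R$, and an equivariant codistribution $F$ of control forces. The potential need not be invariant. We assume $\operatorname{rank}F=\dim G=m$, which is necessary for a geometric flat output [1, Thm. 1]. We also assume that the *shape space* $S$ is connected and closed (compact without boundary), of dimension $k\ge1$.

**Definition 2.** The *unactuated subbundle* $UQ\subset TQ$ consists of the vectors annihilated by $F$, and has rank $k$. With $\nabla$ the Levi-Civita connection, put
$$\Delta=\operatorname{span}\{X,\ \nabla_VX:\ X\in\Gamma(UQ),\ V\in\Gamma(TQ)\}.$$
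A local section $\sigma$ of $Q\to S$ is *orthogonal* if its image is orthogonal to $\Delta$.

A section lets us write $q=g\cdot\sigma(s)$. The map $q\mapsto g$ is a *geometric flat output* if it is a flat output of the system. Along a curve, put $\xi=\dot gg^{-1}$ and $a=\dot\xi$. Both lie in the Lie algebra $\mathfrak g\cong\mathbb R^m$, and we write $\xi_Q$, $a_Q$ for their infinitesimal generators.

**Fact 3** ([1, Prop. 4 and Thm. 2]). The equations of feasibility are independent of $\dot s$ and $\ddot s$ exactly when $\sigma$ is orthogonal. They then read
$$\langle X,\ a_Q+\nabla_{\xi_Q}\xi_Q+\operatorname{grad}P\rangle=0\quad\text{for all }X\in U_qQ. \tag{1}$$
If, in addition, the Jacobian of (1) with respect to $s$ is invertible at generic solutions (*regularity*), then $g$ is a geometric flat output.

We first check that orthogonality captures every second-order output.

**Proposition 2.** *Suppose that near each point of a dense set of feasible 2-jets, $s$ is a smooth function $\varphi(g,\dot g,\ddot g)$. Then $\sigma$ is orthogonal.*

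*Proof.* In coordinates, feasibility reads $B_1\ddot g+B_2\ddot s+\beta(q,\dot q)=0$, where $(B_1\ B_2)$ depends only on $q$ and has rank $k$. We may therefore vary $s$ freely among feasible jets with $(g,\dot g)$ fixed. Hence $\partial\varphi/\partial\ddot g$ has rank $k$.

Now fix $s$ as well. The feasible variations satisfy
$$B_1\,\delta\ddot g+B_2\,\delta\ddot s+(\partial\beta/\partial\dot s)\,\delta\dot s=0$$
and form a space of dimension $m+k$. Their component $\delta\ddot g$ lies in $\ker(\partial\varphi/\partial\ddot g)$, which has dimension $m-k$. So the variations with $\delta\ddot g=0$ form a space of dimension at least $2k$, forcing $B_2=0$ and $\partial\beta/\partial\dot s=0$. By density these identities hold everywhere, and Fact 3 applies. ∎

**Definition 3.** A system is *admissible* if either

- **(A)** it has a global orthogonal section, or
- **(B)** $G$ is Abelian, $dP$ is invariant, and the domains of orthogonal sections cover $S$.

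Fix an admissible system and any $(g,\xi)$. In case (A), let $N\to S$ be the pullback of the dual bundle $U^*Q$ by $s\mapsto g\cdot\sigma(s)$. In case (B), let $N=U^*Q/G$. The three vector fields summed in (1) are then invariant, so (1) descends to $S$ and does not depend on the section. In both cases, (1) becomes
$$E(s,a):=A(s)a+b(s)=0, \tag{2}$$
where $A:S\times\mathfrak g\to N$ is a vector bundle map and $b$ is a section of $N$.

Each $A(s)$ is surjective. Indeed, a vector in $UQ$ is orthogonal to the translates of the section, so it vanishes if it is also orthogonal to the group orbit. In particular $m\ge k$. If $m=k$, compactness of $S$ leaves only a bounded set of feasible accelerations, so **we assume $m>k$ from now on**. Fix an inner product on $\mathfrak g$ and a metric on $N$.

**Definition 4.** A solution $(s,a)$ of (2) is *singular* if $\partial_sE:T_sS\to N_s$ is not invertible. The *singular set* $Z\subset\mathfrak g$ consists of the accelerations that occur in singular solutions.

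The solutions of (2) form an $m$-manifold, and the differential of its projection to $\mathfrak g$ has kernel $\ker\partial_sE$. Thus a solution is nonsingular exactly when $s$ is a smooth function of $a$ on the nearby solutions.

A planner might use only one branch of solutions, or accept some error. The next definition allows both.

**Definition 5.** A *shape law with tolerance* $\varepsilon$ is a function $\hat s$ from a subset of $\mathfrak g$ to $S$ such that, for some constant $C$,
$$|E(\hat s(a),a)|\le\varepsilon|a|+C .$$
Its *failure set* consists of the points of $\mathfrak g$ where it is undefined or discontinuous.

The *codimension* of a nonempty set $Y\subset\mathfrak g$ is $m$ minus its Hausdorff dimension. We write $\mathcal H^d$ for Hausdorff outer measure and $Y_R=\{a\in Y: R/2\le|a|\le2R\}$.

### A. Example Systems

In both examples, $\operatorname{grad}P=\gamma_Q$, where $-\gamma\in\mathfrak g$ is the acceleration of free fall.

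**Example 1** (Planar Rocket). Here $G=\mathbb R^2$ and $S=\mathbb S^1$, and the system is of type (A) [1, Ex. 1]. Equation (2) is equivalent to $(\cos\theta,\sin\theta)\cdot(a+\gamma)=0$. Hence $Z=\{-\gamma\}$, of codimension $2$.

**Example 2** (Quadrotor). Here $G=\mathbb R^3\times\mathbb S^1$ and $S=\mathbb S^2$. The bundle is nontrivial and the system is of type (B) [1, Ex. 3]. Equation (2) says that the translational part of $a+\gamma$ is a multiple of $s$. Hence $Z$ is a line, of codimension $3$: free fall with arbitrary yaw acceleration.

## IV. The Size of the Singular Set

Let $\delta(k,m)$ be the largest $e\in\{1,2,4,8\}$ such that $e$ divides $k$ and $e\le m-k$, where $e=8$ is allowed only if $k=8$. Put
$$c(k,m)=k+\delta(k,m).$$

### A. Lower Bounds

For each $n$ with $k\le n\le m-1$, consider linear maps $\Lambda:\mathbb R^{n+1}\to\mathfrak g$ and the section $(s,v)\mapsto A(s)\Lambda v$ of $N$ over $S\times\mathbb S^n$. Since $A(s)$ is surjective and $v\ne0$, parametric transversality shows that this section is transverse to zero for almost every $\Lambda$. Fix such a $\Lambda$, close enough to an isometric embedding that $3/4\le|\Lambda v|\le5/4$ on $\mathbb S^n$. Then
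$$M_n=\{(s,v)\in S\times\mathbb S^n: A(s)\Lambda v=0\}$$
is a closed $n$-manifold. It is nonempty because $n+1>k$. Write $f:M_n\to S$ and $\rho:M_n\to\mathbb S^n$ for the projections.

**Definition 6.** We call $n$ *liftable* if some map $j:\mathbb S^n\to M_n$ has $\rho\circ j$ homotopic to the identity.

**Proposition 3.** *There is $\varepsilon_n>0$ with the following property. If $u:\mathbb S^n\to S$ is continuous and $|A(u(v))\Lambda v|<\varepsilon_n$ for all $v$, then $n$ is liftable, by a map $j$ with $f\circ j$ homotopic to $u$.*

*Proof.* Take a tubular neighborhood of $M_n$ in $S\times\mathbb S^n$, with retraction $r$, so thin that $\rho(r(s,v))\neq-v$. By compactness, it contains the set $\{|A(s)\Lambda v|<\varepsilon_n\}$ for some $\varepsilon_n>0$. Put $j(v)=r(u(v),v)$. Since $\rho(j(v))$ is never $-v$, the map $\rho\circ j$ is homotopic to the identity. Contracting along the fibers of the neighborhood gives the homotopy from $u$ to $f\circ j$. ∎

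**Definition 7.** Put $\varepsilon=\frac14\min_n\varepsilon_n$. A set $Y\subset\mathfrak g$ is *exceptional* if it is the singular set $Z$ or the failure set of a shape law with tolerance $\varepsilon$.

**Proposition 4.** *Every exceptional set is nonempty. If $n\ge2$ is not liftable, there is $\kappa>0$ such that every exceptional set $Y$ satisfies*
$$\mathcal H^{m-n}(Y_R)\ge\kappa R^{m-n}\quad\text{for all sufficiently large }R. \tag{3}$$

*Proof.* Choose $0<\eta\le1/4$ with $\|A\|\eta\le\varepsilon_n/4$, where $\|\cdot\|$ denotes the supremum over $S$. For $|p|\le\eta$, consider the sphere
$$\Sigma_{R,p}=\{R(\Lambda v+p):v\in\mathbb S^n\}\subset\{R/2\le|a|\le2R\}.$$
Suppose a law $\hat s$ with tolerance $\varepsilon$ is continuous on $\Sigma_{R,p}$, and put $u(v)=\hat s(R(\Lambda v+p))$. Dividing the bound in Definition 5 by $R$ gives
$$|A(u(v))\Lambda v|\le2\varepsilon+\|A\|\eta+\frac{C+\|b\|}{R}<\varepsilon_n \tag{4}$$
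for large $R$, uniformly in $p$. Proposition 3 then applies to $u$.

*Nonemptiness.* Suppose a law is defined and continuous on all of $\mathfrak g$. Take $n=m-1$ and $p=0$. The map $u$ extends over a ball, so $f\circ j$ is null-homotopic. For this $n$, the map $\Lambda$ is invertible and $f$ is a fiber bundle with fiber $\mathbb S^{n-k}$. Lifting the null-homotopy deforms $j$ into one fiber. Then $j$ vanishes on $H_n(\mathbb S^n;\mathbb Z)$, contradicting $\rho\circ j\simeq\mathrm{id}$.

If $Z$ were empty, the solution manifold of (2) would project to $\mathfrak g$ by a proper local diffeomorphism, hence by a covering. A section of this covering would be a continuous law on all of $\mathfrak g$, which we have just excluded.

*Large spheres meet $Y$.* Let $n\ge2$ be non-liftable. By (4), for large $R$ every $\Sigma_{R,p}$ meets a given failure set. To treat $Z$, note that the equation
$$A(s)\Lambda v+A(s)p+b(s)/R=0$$
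has solutions $(s,v)$ for small $(p,1/R)$, by the implicit function theorem at a point of $M_n$. Shrink $\eta$ accordingly. If $\Sigma_{R,p}$ missed $Z$, this nonempty compact solution set would be a covering of $\mathbb S^n$. Since $\mathbb S^n$ is simply connected, the covering would have a section. That section would satisfy (4) with $C=0$, making $n$ liftable.

*Measure.* We have shown that for every $|p|\le\eta$ there are $y\in Y_R$ and $v\in\mathbb S^n$ with $Rp=y-R\Lambda v$. So the set of differences $Y_R-R\Lambda\mathbb S^n$ contains a ball of radius $\eta R$. Cover $Y_R$ by sets $D_i$ of diameters $d_i\le R$. Each $D_i-R\Lambda\mathbb S^n$ lies within distance $d_i$ of an $n$-dimensional ellipsoid of size comparable to $R$. Its volume is therefore at most $C'R^nd_i^{\,m-n}$, with $C'$ independent of $R$ and $Y$. Summing over $i$ and taking the infimum over covers gives (3). ∎

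It remains to find which $n$ can be liftable.

**Proposition 5.** *Suppose $n\ge2$ is liftable. Then one of the following holds.*

1. *$n=k$ and $S$ is a homotopy sphere.*
2. *$H^*(S)=\mathbb F_2[\alpha]/(\alpha^{l+1})$, where $e=\deg\alpha$ satisfies*
$$e\in\{1,2,4,8\},\qquad k=le,\qquad e\le m-k,\qquad n<k+e .$$
*Moreover, if $e=8$ and $l\ge2$, then $k=16$ and $n\le17$.*

*Proof.* **Step 1: a component of $M_n$ is a homotopy sphere.** Let $M'$ be the component containing the image of $j$. Since $\rho\circ j$ has degree one, $H_n(M';\mathbb Z)\ne0$. So $M'$ is orientable and $j$ has degree $\pm1$. A map of degree $\pm1$ is surjective on fundamental groups and on homology, which proves the claim.

**Step 2: the antipodal quotient.** Let $\bar M\subset S\times\mathbb{RP}^n$ be the quotient of $M_n$ by $v\mapsto-v$, with projection $\bar f$ to $S$. The fiber over $s$ is the projective space of $\ker A(s)\Lambda$, which is nonempty and connected. Since $\bar M$ is compact and $S$ is connected, $\bar M$ is connected.

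If $M_n$ is disconnected, the double cover $M_n\to\bar M$ is trivial and $\bar M\cong M'$. This cover is nontrivial over any fiber of $\bar f$ of positive dimension, so all fibers are points. Then $\bar f$ is a homeomorphism, and case 1 holds.

Otherwise $M_n$ is a homotopy sphere. The Gysin sequence of the double cover gives
$$H^*(\bar M)=\mathbb F_2[x]/(x^{n+1}),$$
where $x$ is the restriction of the generator of $H^1(\mathbb{RP}^n)$.

**Step 3: two characteristic numbers.** Let $L$ be the tautological line bundle on $\mathbb{RP}^n$. The manifold $\bar M$ is the zero set of a transverse section of $N\otimes L^*$, whose mod 2 Euler class is $\sum_iw_i(N)x^{k-i}$. Hence, for $\theta\in H^n(S\times\mathbb{RP}^n)$,
$$\theta[\bar M]=\Big(\theta\sum_{i=0}^kw_i(N)\,x^{k-i}\Big)[S\times\mathbb{RP}^n].$$
Let $\omega$ generate $H^k(S)$. Taking $\theta=\omega x^{n-k}$ and then $\theta=x^n$ yields
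$$\bar f^*\omega\ne0,\qquad w_k(N)\ne0. \tag{5}$$

**Step 4: the cohomology ring of $S$.** By Poincaré duality, every nonzero homogeneous class on $S$ divides $\omega$. So (5) shows that $\bar f^*$ is injective.

Let $I=\{i:H^i(S)\neq0\}$. For $i\in I$, the group $H^i(S)$ has exactly one nonzero element, and it maps to $x^i$. Thus $I$ is closed under sums that do not exceed $n$. By duality, it is also closed under $i\mapsto k-i$.

Let $e$ be the least positive element of $I$. If $i\in I$ and $i\ge e$, then $(k-i)+e\le k\le n$, so $k-i+e\in I$ and hence $i-e\in I$. It follows that $I=\{0,e,\dots,le\}$ with $le=k$. The ring is therefore generated by a class $\alpha$ with $\bar f^*\alpha=x^e$. Since $k+e\notin I$, we must have $k+e>n$.

**Step 5: restrictions on $e$.** The bundle $\ker A\oplus N$ is trivial, and $w(N)\ne1$ by (5). So $\ker A$, which has rank $m-k$, has a nonzero Stiefel–Whitney class of positive degree. This gives $e\le m-k$.

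If $l\ge2$, Fact 1 gives $e\in\{1,2,4,8\}$. If $l=1$, consider the Thom space of $N$, with Thom class $\tau$ of degree $k=e$. Since $\tau^2=w_k(N)\tau\ne0$, its cohomology ring is $\mathbb F_2[\tau]/(\tau^3)$, and Fact 1 applies again.

Finally, let $e=8$ and $l\ge2$. Because $M_n$ is $(n-1)$-connected, an antipodally equivariant map $\mathbb S^n\to M_n$ can be built cell by cell. Its quotient, followed by $\bar f$, is a map $\mathbb{RP}^n\to S$ that pulls $\alpha$ back to the nonzero class of degree $8$. If $n\ge18$, its restriction to $\mathbb{RP}^{18}$ contradicts Proposition 1. Hence $8l=k\le n\le17$. ∎

**Theorem 1** (Main Result). *Consider an admissible system with closed connected shape space and $m>k$, and put $c=c(k,m)$. For every $(g,\xi)$ there are $\varepsilon,\kappa>0$ with the following property. Let $Y$ be the singular set, or the failure set of any shape law with tolerance $\varepsilon$. Then $Y$ is nonempty and has codimension at most $c$. If $m>c$, then*
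$$\mathcal H^{m-c}(Y_R)\ge\kappa R^{m-c}\quad\text{for all sufficiently large }R.$$

*Proof.* Proposition 4 gives nonemptiness, which settles the case $m=c$. If $m>c$, it suffices by the same proposition to show that $n=c$ is not liftable.

Suppose it is. Case 1 of Proposition 5 is impossible because $c>k$. In case 2, unless $e=8$ and $l\ge2$, the definition of $\delta$ gives $e\le\delta(k,m)$. Then $n<k+e\le c$, a contradiction. In the remaining case $k=16$ and $m-k\ge8$, so $n=c=20$, contradicting $n\le17$. ∎

**Theorem 2.** *In the setting of Theorem 1, suppose some exceptional set has codimension greater than $k$. Then $S$ has the mod 2 cohomology ring of $\mathbb S^k$, $\mathbb{RP}^k$, $\mathbb{CP}^{k/2}$, $\mathbb{HP}^{k/4}$, or the Cayley plane. If the codimension is greater than $k+1$, the ring is that of $\mathbb{CP}^{k/2}$, $\mathbb{HP}^{k/4}$, $\mathbb S^8$, or the Cayley plane.*

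*Proof.* The first claim is trivial for $k=1$. For $k\ge2$, the set has zero $\mathcal H^{m-k}$ measure, so $n=k$ is liftable by Proposition 4. Proposition 5 then gives the list.

If the codimension exceeds $k+1$, then $m\ge k+2$, and $n=k+1$ is liftable in the same way. Case 2 of Proposition 5 must hold, with $e\ge2$. ∎

**Remark 1.** For the planar rocket, every sufficiently large acceleration is nonsingular. By Theorem 1, this can happen only when $m=c(k,m)$. That means $m=k+1$, or $m=k+2$ with $k$ even, or $m=k+4$ with $4\mid k$, or $(k,m)=(8,16)$.

**Remark 2.** A planner gains nothing by consulting higher derivatives of the output. Fixing their values leaves a shape law, and Theorem 1 applies to each such choice.

### B. Systems Attaining the Bounds

**Theorem 3.** *Let $m>k\ge1$. There are systems with a global orthogonal section satisfying the regularity condition of Fact 3, and hence with a global geometric flat output, of each of the following kinds.*

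1. *For every $(g,\xi)$, the set $Z$ is an affine subspace of codimension $c(k,m)$. Off $Z$, the shape is unique and depends smoothly on $a$.*
2. *The shape space is any prescribed closed connected $k$-manifold, and for every $(g,\xi)$ the set $Z$ lies in an affine subspace of codimension $k$.*

*Proof.* Let $s\mapsto W_s\subset\mathbb R^m$ be a smooth family of $(m-k)$-dimensional subspaces. Take $G=\mathbb R^m$ and $Q=S\times\mathbb R^m$, with a product metric and the uniform gravity potential $P=\gamma\cdot g$. Let the control forces consist of all shape forces together with all thrusts in $W_s$, so that $\operatorname{rank}F=m$.

Then $UQ=0\oplus W_s^\perp$. The connection preserves the product splitting, so $\Delta$ is tangent to the orbits and $S\times\{0\}$ is an orthogonal section. Equation (2) becomes
$$a+\gamma\in W_s. \tag{6}$$

*Part 1.* Put $e=\delta(k,m)$. Take the Hopf fibration of $\mathbb S^{k+e-1}$ by great $(e-1)$-spheres, whose base $S$ is $\mathbb{RP}^k$, $\mathbb{CP}^{k/2}$, $\mathbb{HP}^{k/4}$, or $\mathbb S^8$. Let $\ell_s\subset\mathbb R^{k+e}$ be the span of the fiber over $s$, and set $W_s=\ell_s\oplus\mathbb R^{m-k-e}$.

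Let $u$ consist of the first $k+e$ coordinates of $a+\gamma$. If $u\ne0$, the only solution of (6) is the Hopf image of $u/|u|$. It is smooth in $a$, hence nonsingular. If $u=0$, every shape is a solution. Thus $Z=\{u=0\}$, and the nonsingular solutions are open and dense.

*Part 2.* We first build a smooth map $\chi:S\to\mathbb S^k=\mathbb R^k\cup\{\infty\}$ that takes an open dense set $D$ diffeomorphically onto $\mathbb R^k$ and sends the rest to $\infty$. Let $D$ be the complement of the cut locus of a point, and choose a diffeomorphism $h:D\to\mathbb R^k$. Compose $h$ with a radial diffeomorphism that sends each radius $t\ge1$ to $1/\lambda(t)$, where $\lambda'<0$ and $\lambda\to0$. In the chart at $\infty$, the composite is $\lambda(|h|)\,h/|h|$.

Each shell $\{i\le|h|\le i+1\}$, $i\ge1$, is compact. Taking $-\lambda'$ to be a sum of bump functions with sufficiently small positive weights, we can make the $C^i$ norm of the composite at most $1/i$ on the $i$th shell. It then extends smoothly by zero, giving $\chi$.

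Now regard $\mathbb S^k$ as the unit sphere, and set $W_s=\mathbb R\chi(s)\oplus\mathbb R^{m-k-1}$. Let $u$ consist of the first $k+1$ coordinates of $a+\gamma$. When $u$ is off the axis through $\infty$, the solutions of (6) are $s=\chi^{-1}(\pm u/|u|)$. These are nonsingular, and they are dense among all solutions. The condition that $u$ lie on the axis has codimension $k$. ∎

We now return to the examples.

**Example 1** (Planar Rocket, *continued*). Since $c(1,m)=2$ for every $m\ge2$, the rocket is optimal. No admissible system with one unactuated degree of freedom has a singular set of larger codimension.

**Example 2** (Quadrotor, *continued*). Since $c(2,4)=4$, the quadrotor falls one short of the optimum. The complex Hopf system of Theorem 3 has shape space $\mathbb S^2$ and a single singular acceleration. Taking $\gamma\in\mathbb R^3$ and making the last coordinate periodic even gives it the quadrotor's group.

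The difference is forced by the bundle. Consider any system of type (B) on the quadrotor's bundle, with $\operatorname{grad}P=\gamma_Q$. If no nonzero generator were ever orthogonal to $\Delta$, any two orthogonal sections would differ by a locally constant group element. The bundle would then be flat, and so trivial over $\mathbb S^2$. Hence $a_Q\perp\Delta$ at some point $q$, for some $a\neq0$.

Let $H$ be an invariant field tangent to the translates of an orthogonal section, and let $X\in\Gamma(UQ)$. Using $[H,a_Q]=0$ and $\langle X,H\rangle=0$, we find at $q$ that
$$H\langle X,a_Q\rangle=\langle\nabla_HX,a_Q\rangle-\langle\nabla_{a_Q}X,H\rangle=0 .$$
So at $\xi=0$, the set $Z$ contains the line $-\gamma+\mathbb Ra$. At rest, the quadrotor is therefore optimal among these systems.

## V. Discussion

Theorem 2 bears on the choice of joints. Revolute joints give a torus as shape space, and for $k\ge2$ its cohomology is not generated by a single class. Every admissible system on $\mathbb T^k$ with $m>k\ge2$ therefore has singular accelerations of codimension at most $k$, and of arbitrarily large magnitude. On $\mathbb T^2$, no admissible choice of masses or actuators matches the quadrotor.

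The Hopf fibration also appears in quadrotor control as a description of the attitude bundle [15]. Its role here is different, since it organizes the available thrust directions. Our extremal systems are models in the sense of Definition 1, and we do not claim that they can be assembled from rigid bodies in three dimensions.

Compactness of $S$ cannot be dropped. Take $Q=\mathbb R^k\times\mathbb R^m$ with its Euclidean metric, leave the first $k$ group coordinates $g'$ unactuated, and let $P=\frac12|s-g'|^2$. Then $s=g'+\ddot g'$, with no singularities.

Several cases remain open. Our bounds do not cover outputs of higher order, such as that of a quadrotor with a slung load, or nontrivial bundles outside case (B). They also do not show that the singularities are intrinsic in the sense of [6], since a flat output of another kind might avoid some of them. Finally, we do not know whether the Cayley plane actually occurs in Theorem 2.

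## VI. Conclusion

On a closed shape space, the generic recovery of shape guaranteed by [1] cannot be upgraded to recovery everywhere. For global second-order outputs with $m>k$, the largest possible codimension of the singular set is exactly $c(k,m)$. Branch selection and sufficiently accurate approximation obey the same limit. The planar rocket attains it, and the real, complex, quaternionic, and octonionic Hopf fibrations supply an optimal system for every $k$ and $m$.
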